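# Optimal Positive Extraction of ABox Modules with and without Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ABox module for an individual is a fragment of the data that entails all facts about that individual. Module-essential assertions are hard to recognize, so modules are extracted by approximate rules. We ask whether such rules can be made optimal. Call an extractor *positive* if adding assertions or merging names never removes an assertion from a module. Every Datalog extractor is positive. Each TBox has a most precise positive extractor, and we study its cost for a fixed TBox and consistent ABoxes, without the unique name assumption.

For every $\mathcal{SHI}$ TBox, this extractor reduces to entailment checks on ABoxes of linear size. It runs in polynomial time whenever entailment does, and it is definable in Datalog whenever entailment is. For one $\mathcal{SHIQ}$ TBox with Datalog-definable entailment, it is uncomputable, and every Datalog extractor can be strictly improved. Finally, assuming P ≠ NP, we give two $\mathcal{ALC}$ TBoxes for which it is intractable. One has a most precise polynomial-time positive extractor, and the other has none.

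*Keywords:* Ontology, ABox Module, Datalog, Homomorphism, $\mathcal{SHIQ}$

## 1. Introduction

A description logic ontology combines a TBox, which states general knowledge, with an ABox, which holds the data. The ABox is often very large, while the facts about one individual depend on a small part of it. It then pays to extract that part and reason over it alone.

Xu et al. (2013) formalized such parts as *ABox modules*. Their ideal module consists of the *module-essential* assertions, those occurring in a justification of some fact about the individual. They approximate it by following role assertions that pass a syntactic test, and they name tighter approximations as future work. Other approaches collect the assertions that occur in derivations (Zhou et al., 2015; Bourgaux et al., 2020).

In this paper, we ask where this tightening ends: *is there a most precise rule-based extractor, and can it be computed?* To avoid dependence on a rule format, we use a property shared by all rules without negation or inequality tests: what they select stays selected when assertions are added or names are merged. We call such extractors *positive*.

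For illustration, take the axiom $\exists\mathit{activates}.\mathit{Implicated}\sqsubseteq\mathit{Implicated}$ and a gene $a$. An $\mathit{activates}$ assertion that does not mention $a$ is module-essential exactly when it lies on a simple path from $a$ to a gene asserted to be implicated. This condition is NP-complete (Fortune et al., 1980). The most precise positive extractor replaces "simple path" by "walk", which is easy to test. We show that the same relaxation works for all of $\mathcal{SHI}$, and that it can fail completely once the TBox identifies individuals.

Our contributions, all for a fixed TBox and consistent ABoxes, are as follows:

1. We characterize the most precise positive extractor $\mathcal M^*$ (Proposition 3.1). For every $\mathcal{SHI}$ TBox, we show that it costs no more than entailment, up to a polynomial. In particular, every Horn-$\mathcal{SHI}$ TBox has a Datalog extractor that is at least as precise as every other one on every input (Propositions 4.2 and 4.3).
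2. We study polynomial-time positive extractors when $\mathcal M^*$ is intractable. Assuming P ≠ NP, one $\mathcal{ALC}$ TBox has no most precise such extractor (Proposition 4.4). Another has one, and we prove its optimality using winding numbers (Proposition 4.7).
3. We construct a $\mathcal{SHIQ}$ TBox for which entailment is definable in Datalog but $\mathcal M^*$ is uncomputable. For this TBox, the tightening of positive extractors never ends (Propositions 5.1–5.3).

## 2. Preliminaries

### 2.1 Description Logic $\mathcal{SHIQ}$

We use the standard syntax and semantics of $\mathcal{SHIQ}$ (Horrocks et al., 2000). Omitting number restrictions gives $\mathcal{SHI}$. As in Xu et al. (2013), two names may denote the same element.

The TBox $\mathcal T$ is fixed, so all complexity statements refer to data complexity. An *assertion* has the form $C(u)$ or $r(u,v)$, where $C$ is a concept name and $r$ a role name of $\mathcal T$. We write $P(\bar u)$ for either form. An *ABox* $\mathcal A$ is a finite set of assertions, given with a finite set $\mathrm{Ind}(\mathcal A)$ that includes the individuals mentioned in them. Subsets of $\mathcal A$ keep the same individuals. We write $\mathcal A\models\alpha$ for $(\mathcal T,\mathcal A)\models\alpha$. A *fact about* $a$ is an assertion over $\mathrm{Ind}(\mathcal A)$ that mentions $a$.

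### 2.2 Other Definitions

**Definition 2.1 (Module and Module-essentiality).** Let $\mathcal A$ be consistent with $\mathcal T$, and let $a\in\mathrm{Ind}(\mathcal A)$. A subset of $\mathcal A$ is a *module* for $a$ if it entails every fact about $a$ that $\mathcal A$ entails. A *justification* of $\alpha$ is a minimal subset of $\mathcal A$ that entails $\alpha$. An assertion is *module-essential* for $a$ if it belongs to a justification of a fact about $a$.

These notions are those of Xu et al. (2013), with three simplifications. We require consistency, we omit inequality assertions, and our justifications keep the TBox whole.

**Definition 2.2 (Homomorphism).** A *homomorphism* $h:\mathcal X\to\mathcal A$ is a map $\mathrm{Ind}(\mathcal X)\to\mathrm{Ind}(\mathcal A)$ with $h(\mathcal X)\subseteq\mathcal A$.

A model of $\mathcal A$ becomes a model of $\mathcal X$ if each $u$ is interpreted as $h(u)$. Hence $\mathcal X$ is consistent if $\mathcal A$ is, and

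$$\mathcal X\models\alpha\quad\text{implies}\quad\mathcal A\models h(\alpha).\tag{1}$$

Our Datalog programs have no constants, negation or inequality tests. They may use a unary input predicate for $\mathrm{Ind}(\mathcal A)$. Their answers are preserved by homomorphisms. Entailment is *Datalog-definable* if one program derives, from every consistent ABox, exactly the assertions it entails.

## 3. Definition of a Positive Extractor

**Definition 3.1 (Positive Extractor).** An *extractor* $E$ assigns a module $E(\mathcal A,a)$ for $a$ to each consistent ABox $\mathcal A$ and each $a\in\mathrm{Ind}(\mathcal A)$. It is *positive* if

$$h(E(\mathcal X,x))\subseteq E(\mathcal A,h(x))$$

for every homomorphism $h:\mathcal X\to\mathcal A$ and every $x\in\mathrm{Ind}(\mathcal X)$. It is *optimal* in a class of extractors if it belongs to the class and $E(\mathcal A,a)\subseteq E'(\mathcal A,a)$ for every $E'$ in the class and every input.

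A *Datalog extractor* is given by a program that derives $\mathit{keep}_P(a,\bar u)$ exactly when $P(\bar u)\in E(\mathcal A,a)$. Such an extractor is positive and runs in polynomial time.

**Definition 3.2 (Potential Essentiality).** An assertion $\gamma\in\mathcal A$ is *potentially essential* for $a$ if there are a homomorphism $h:\mathcal X\to\mathcal A$, an individual $x$ with $h(x)=a$, and a fact $\alpha$ about $x$ such that

$$\mathcal X\models\alpha\qquad\text{and}\qquad\mathcal X\setminus h^{-1}(\gamma)\not\models\alpha .$$

We call $(\mathcal X,h,x,\alpha)$ a *witness* for $\gamma$, and write $\mathcal M^*(\mathcal A,a)$ for the set of potentially essential assertions.

**Proposition 3.1.** *The set $\mathcal M^*(\mathcal A,a)$ is the union of the images $h(\mathcal J)$, where $\mathcal J$ is a justification, in any ABox, of a fact about some $x$, and $h:\mathcal J\to\mathcal A$ maps $x$ to $a$. Moreover, $\mathcal M^*$ is the optimal positive extractor.*

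*Proof.* In a witness for $\gamma$, every justification of $\alpha$ meets $h^{-1}(\gamma)$. Conversely, a justification $\mathcal J$ gives a witness for each assertion of $h(\mathcal J)$, by minimality. This proves the first claim.

Thus $\mathcal M^*(\mathcal A,a)$ contains all module-essential assertions and is a module. Positivity follows by composing homomorphisms. Now let $E$ be a positive extractor, and take $\mathcal J,x,h$ as in the statement. The only module of the ABox $\mathcal J$ for $x$ is $\mathcal J$ itself. Hence $h(\mathcal J)=h(E(\mathcal J,x))\subseteq E(\mathcal A,a)$. ∎

**Remark 3.1.** Replace each individual of $\mathcal A$ by $n$ copies, and each assertion by all its versions on these copies. Every ABox with at most $n$ individuals that maps to $\mathcal A$ embeds in the result. So an assertion is potentially essential exactly when one of its versions becomes module-essential after the individuals have been given enough names.

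The extractor $\mathcal M^*$ can be strictly more precise than the tracking of derivations. For example, let

$$\mathcal T=\{\exists r.B\sqsubseteq C,\ \ D\sqcap\exists s.F\sqsubseteq B,\ \ \exists r.D\sqsubseteq C\},\qquad \mathcal A=\{r(a,b),D(b),s(b,c),F(c)\}.$$

No axiom is redundant, and all four assertions occur in a derivation of $C(a)$. The basic approximation of Xu et al. (2013) also keeps all four. However, an ABox that maps to $\mathcal A$ entails $C(x)$ exactly when it contains $r(x,y)$ and $D(y)$ for some $y$. Hence $\mathcal M^*(\mathcal A,a)=\{r(a,b),D(b)\}$.

The next two propositions serve our negative results. Call an ABox *deterministic* if each individual has at most one asserted $r$-successor and at most one asserted $r$-predecessor, for every role name $r$.

**Proposition 3.2.** *Let $E$ be a positive extractor, let $\mathcal A$ be consistent and deterministic, and let $\gamma\in E(\mathcal A,a)\setminus\mathcal M^*(\mathcal A,a)$. There is a positive extractor $E'$, contained in $E$ on every input, with $\gamma\notin E'(\mathcal A,a)$. If $E$ is computable, polynomial-time or a Datalog extractor, then so is $E'$.*

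*Proof.* Obtain $E'(\mathcal X,x)$ from $E(\mathcal X,x)$ by deleting each $\delta$ for which some homomorphism $\mathcal X\to\mathcal A$ sends $x$ to $a$ and $\delta$ to $\gamma$. No such $\delta$ belongs to $\mathcal M^*(\mathcal X,x)$, because $\mathcal M^*$ is positive. So $E'$ is an extractor. If a homomorphic image of $\delta$ is deleted, then so is $\delta$, by composition. Hence $E'$ is positive. The identity map shows that $\gamma\notin E'(\mathcal A,a)$.

It remains to define the non-existence of such a homomorphism in Datalog. Since $\mathcal A$ is deterministic, the image of one individual forces the images of all individuals connected to it. For each of the finitely many pairs $c,d\in\mathrm{Ind}(\mathcal A)$, a recursive predicate expresses that $u\mapsto c$ forces $v\mapsto d$. A *conflict* arises when an individual is forced to two images, or has a concept or an incoming or outgoing role that its forced image lacks.

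The homomorphism fails to exist exactly when $\delta$ and $\gamma$ have different predicates, or the prescribed images lead to a conflict, or every choice of image for some individual leads to a conflict. Each of these conditions is Datalog-definable. ∎

**Proposition 3.3.** *Suppose that every model of $\mathcal T$ remains a model when the concept names $G$ and $Q$ are both extended to the whole domain. If $\mathcal A\not\models G(a)$, then every witness for $G(g)\in\mathcal M^*(\mathcal A,a)$ has $\alpha=Q(x)$.*

*Proof.* Take a model of $\mathcal X\setminus h^{-1}(G(g))$ that violates $\alpha$, and extend $G$ and $Q$ to the whole domain. The result is a model of $\mathcal X$, so it satisfies $\alpha$. Thus $\alpha$ is $G(x)$ or $Q(x)$, and (1) excludes $G(x)$. ∎

## 4. Optimal Extraction in Equality-Free Ontologies

In this section $\mathcal T$ is a $\mathcal{SHI}$ TBox, so reasoning never identifies individuals.

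### 4.1 Strategy

Definition 3.2 quantifies over infinitely many ABoxes $\mathcal X$. We will replace them by a single one. The tool is the known description of $\mathcal{SHI}$ reasoning as constraint satisfaction (Bienvenu et al., 2014), which we state in a form that covers role assertions too.

**Proposition 4.1.** *There are an ABox $\mathcal B$ and, for each name $P$ of $\mathcal T$, a set $\mathrm{Neg}_P$ of tuples over $\mathrm{Ind}(\mathcal B)$ such that, for every ABox $\mathcal X$,*

$$\mathcal X\not\models P(\bar u)\quad\text{iff}\quad g(\bar u)\in\mathrm{Neg}_P\ \text{ for some homomorphism } g:\mathcal X\to\mathcal B.$$

*Proof.* Express $\exists$ through $\forall$ and negation, and take a fresh concept name $Z_r$ for each role name $r$. Close the concepts of $\mathcal T$ and the concepts $\forall r.Z_r$ under subconcepts and single negation. With each $\forall R.D$, include $\forall S.D$ for all transitive subroles $S$ of $R$. A *type* is the set of these concepts satisfied by an element of a model of $\mathcal T$.

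The individuals of $\mathcal B$ are the types. Put $C(t)$ in $\mathcal B$ if $C\in t$. Put $r(t,t')$ in $\mathcal B$ if some model of $\mathcal T$ has an $r$-edge from type $t$ to type $t'$. Let

$$\mathrm{Neg}_C=\{t\mid C\notin t\},\qquad \mathrm{Neg}_r=\{(t,t')\mid \forall r.Z_r\in t,\ Z_r\notin t'\}.$$

Given a model of $\mathcal X$ that violates $P(\bar u)$, let $g$ assign to each individual its type. If $P=r$, first interpret $Z_r$ as the set of $r$-successors of $u_1$. Then $g(\bar u)\in\mathrm{Neg}_P$.

Conversely, given $g$, take for each individual $u$ a separate model in which $u$ has type $g(u)$. Form their disjoint union, add the role assertions of $\mathcal X$, and close under the role axioms. Before the closure, every $R_0$-edge joins types that occur on an $R_0$-edge in some model. Suppose that $\forall R.D$ belongs to the type at its start. Then the type at its end contains $D$ if $R_0\sqsubseteq R$, and contains $\forall S.D$ if $R_0\sqsubseteq S\sqsubseteq R$ with $S$ transitive. Induction on concepts now shows that every element keeps its type after the closure. We obtain a model of $\mathcal T$ and $\mathcal X$ that violates $P(\bar u)$. ∎

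### 4.2 Computing the Optimal Module

A witness provides two maps. One goes to $\mathcal A$. The other goes to $\mathcal B$ and may fail to be a homomorphism only on the preimages of $\gamma$. We record both maps in one ABox.

**Definition 4.1 (Test ABox).** For $\gamma\in\mathcal A$, the ABox $\mathcal A_\gamma$ has individuals $\mathrm{Ind}(\mathcal A)\times\mathrm{Ind}(\mathcal B)$. Writing $\bar u\otimes\bar t$ for the tuple of pairs $(u_j,t_j)$, we set

$$\mathcal A_\gamma=\{P(\bar u\otimes\bar t)\mid P(\bar u)\in\mathcal A,\ P(\bar t)\in\mathcal B\}\ \cup\ \{P(\bar u\otimes\bar t)\mid P(\bar u)=\gamma,\ \bar t\text{ arbitrary}\}.$$

**Proposition 4.2.** *Let $\mathcal T$ be a $\mathcal{SHI}$ TBox and $\mathcal A$ a consistent ABox. Then $\gamma\in\mathcal M^*(\mathcal A,a)$ if and only if $\mathcal A_\gamma\models P(\bar u\otimes\bar t)$ for some fact $P(\bar u)$ about $a$ and some $\bar t\in\mathrm{Neg}_P$.*

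*Proof.* Suppose that $\mathcal A_\gamma\models P(\bar u\otimes\bar t)$ as stated. The first projection is a homomorphism $h:\mathcal A_\gamma\to\mathcal A$. The second projection is a homomorphism from $\mathcal A_\gamma\setminus h^{-1}(\gamma)$ to $\mathcal B$ that sends $\bar u\otimes\bar t$ to $\bar t$. By Proposition 4.1, $\mathcal A_\gamma\setminus h^{-1}(\gamma)$ does not entail $P(\bar u\otimes\bar t)$. This gives a witness.

Conversely, let $(\mathcal X,h,x,P(\bar v))$ be a witness. Proposition 4.1 gives a homomorphism $g:\mathcal X\setminus h^{-1}(\gamma)\to\mathcal B$ with $g(\bar v)\in\mathrm{Neg}_P$. Consider the map $y\mapsto(h(y),g(y))$. It sends the assertions outside $h^{-1}(\gamma)$ into the first part of $\mathcal A_\gamma$, and the remaining ones into the second part. By (1), $\mathcal A_\gamma\models P(h(\bar v)\otimes g(\bar v))$, and $h(\bar v)$ contains $a$. ∎

Figure 1 summarizes the resulting procedure.

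> 1. Compute $\mathcal B$ and the sets $\mathrm{Neg}_P$ from $\mathcal T$.
> 2. For each $\gamma\in\mathcal A$, compute the assertions entailed by $\mathcal A_\gamma$.
> 3. For each entailed $P(\bar u\otimes\bar t)$ with $\bar t\in\mathrm{Neg}_P$, put $\gamma$ into the module of every individual in $\bar u$.

*Figure 1: Computing the optimal positive modules of all individuals.*

**Proposition 4.3.** *For every fixed $\mathcal{SHI}$ TBox:*

1. *Potential essentiality is in coNP.*
2. *If entailment of assertions is decidable in polynomial time, then $\mathcal M^*$ is computable in polynomial time.*
3. *If entailment is Datalog-definable, then $\mathcal M^*$ is a Datalog extractor, and hence the optimal one.*

*Proof.* Each $\mathcal A_\gamma$ has linear size, and it is consistent because it maps to $\mathcal A$. Proposition 4.2 expresses potential essentiality as a disjunction of polynomially many entailments. This gives (2). It also gives (1), since entailment is in coNP by Proposition 4.1.

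For (3), let $\Pi$ define entailment. For each name $P_0$, we simulate $\Pi$ on all ABoxes $\mathcal A_{P_0(\bar z)}$ at once. Replace each predicate $U$ of $\Pi$ by predicates $U_{\bar t}(\bar u;\bar z)$, representing $U(\bar u\otimes\bar t)$. Replace each rule by its versions under all assignments of types to its variables, with $\bar z$ appended to every atom. Add the rules

$$\begin{aligned}
P_{\bar t}(\bar u;\bar z)&\leftarrow P(\bar u)\wedge P_0(\bar z) &&\text{for }P(\bar t)\in\mathcal B,\\
(P_0)_{\bar t}(\bar z;\bar z)&\leftarrow P_0(\bar z)&&\text{for all }\bar t,\\
\mathrm{Ind}_t(u;\bar z)&\leftarrow \mathrm{Ind}(u)\wedge P_0(\bar z)&&\text{for all }t,\\
\mathit{keep}_{P_0}(u_j,\bar z)&\leftarrow P_{\bar t}(\bar u;\bar z)&&\text{for }\bar t\in\mathrm{Neg}_P\text{ and each }j.
\end{aligned}$$

The first three families build the test ABoxes. The last applies Proposition 4.2. ∎

The hypothesis of (3) holds for all Horn-$\mathcal{SHI}$ TBoxes (Hustadt et al., 2005; see Cuenca Grau et al., 2013, for assertions over transitive roles). These include the TBox of Section 1, for which module-essentiality is NP-complete.

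### 4.3 Tractable Approximations

When reasoning is expensive, one wants an extractor that is cheaper than the reasoner. We therefore ask for an optimum among the *polynomial-time* positive extractors. It need not exist.

**Proposition 4.4.** *Unless P = NP, there is an $\mathcal{ALC}$ TBox with no optimal polynomial-time positive extractor.*

*Proof.* For $0\le i\le2$ and $1\le j\le7$, take the axioms

$$\top\sqsubseteq C_0\sqcup C_1\sqcup C_2,\qquad C_i\sqcap\exists r_j.C_i\sqsubseteq\mathit{Bad},$$
$$\exists r_j.\mathit{Bad}\sqsubseteq\mathit{Bad},\qquad \mathit{Bad}\sqsubseteq\forall r_j.\mathit{Bad},\qquad \mathit{Bad}\sqcap\exists s.G\sqsubseteq Q.$$

Three-colourability is NP-complete for connected graphs of maximum degree four (Garey et al., 1976). Greedily partition the edges of such a graph into seven matchings. Represent the $j$-th matching by $r_j$-assertions, oriented arbitrarily. Choose a vertex $a$, and add $s(a,g)$ and $G(g)$ for a new individual $g$. The resulting ABox $\mathcal A$ is consistent and deterministic. It entails $Q(a)$ exactly when the graph is not three-colourable.

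Without $G(g)$, the fact $Q(a)$ is never entailed. Together with Proposition 3.3 and (1), this shows that $G(g)\in\mathcal M^*(\mathcal A,a)$ exactly when $\mathcal A\models Q(a)$. By Proposition 3.2, an optimal polynomial-time positive extractor agrees with $\mathcal M^*$ on deterministic ABoxes. It would therefore decide three-colourability. ∎

One might expect the same outcome whenever $\mathcal M^*$ is intractable. The following TBox $\mathcal T_{\mathrm{rb}}$ shows otherwise:

$$\top\sqsubseteq C_0\sqcup C_1\sqcup C_2,\qquad C_i\sqcap C_j\sqsubseteq\bot\ \ (i\ne j),\qquad \exists s.(\exists r.C_0\sqcap\exists r.C_1\sqcap\exists r.C_2)\sqsubseteq Q.$$

An ABox and an individual $a$ describe a hypergraph $H(\mathcal A,a)$. Each $s$-successor $e$ of $a$ that has an $r$-successor is an *edge*, and its $r$-successors are its *vertices*. If an individual serves as both an edge and a vertex, we treat these uses as unrelated. An individual $v$ has *label* $i\in\mathbb Z_3$ if $C_i(v)\in\mathcal A$. The *assertions of* a connected component are the assertions $s(a,e)$, $r(e,v)$ and $C_i(v)$ that describe it.

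**Definition 4.2 (Colouring and Lift).** A *colouring* maps the vertices to $\mathbb Z_3$, respects the labels, and uses at most two colours on each edge. A *lift* maps the vertices to $\mathbb Z$, respects the labels modulo 3, and varies by at most one on each edge.

A lift reduces modulo 3 to a colouring. Both colourings and lifts pull back along homomorphisms of ABoxes.

An ABox is consistent with $\mathcal T_{\mathrm{rb}}$ exactly when no individual has two labels. A consistent ABox entails only its own assertions and the facts $Q(a)$ for which $H(\mathcal A,a)$ has no colouring. Indeed, any other assertion is refuted by reading the ABox as an interpretation and choosing the missing labels and the extension of $Q$ suitably.

**Proposition 4.5.** *For $\mathcal T_{\mathrm{rb}}$, the module $\mathcal M^*(\mathcal A,a)$ consists of the assertions that mention $a$ and the assertions of those components of $H(\mathcal A,a)$ that have no colouring.*

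*Proof.* A justification of a fact about $x$ is either that fact alone or describes a connected hypergraph without a colouring. By Proposition 3.1, $\mathcal M^*(\mathcal A,a)$ therefore contains all assertions that mention $a$, and nothing beyond the stated set.

Now let $\gamma$ be an assertion of a component $K$ without a colouring. We build an ABox $\mathcal X$ by describing $H(\mathcal X,x)$. It has vertices $(v,i)$ and edges $(e,k)$, for $v,e$ in $K$ and $i,k\in\mathbb Z_3$. The edge $(e,k)$ contains $(v,i)$ when $v\in e$ and $i\ne k$. The vertex $(v,i)$ has label $i$ if $v$ has label $i$. So far, $(v,i)\mapsto i$ is a colouring. Let $h:\mathcal X\to\mathcal A$ be the first projection, with $h(x)=a$. We make one addition, depending on $\gamma$:

- If $\gamma=C_i(v)$, give all three copies of $v$ the label $i$.
- If $\gamma=r(e,v)$, put all three copies of $v$ into every copy of $e$.
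- If $\gamma=s(a,e)$, choose $v\in e$ and add an edge, mapped to $e$, that consists of the three copies of $v$.

Removing $h^{-1}(\gamma)$ removes this addition from the hypergraph, so $\mathcal X\setminus h^{-1}(\gamma)\not\models Q(x)$. It remains to show that $H(\mathcal X,x)$ has no colouring.

Suppose that $f$ is one. Call a vertex of $K$ *flat* if its three copies receive at most two colours. The addition makes some vertex flat.

For an edge $e$ of $K$, let $S_i=\{f(v,i)\mid v\in e\}$. Any two of these sets together miss a colour. Suppose that all three together contain every colour. Then each $S_k$ contains a colour $c_k$ that the other two miss. The colours $c_k$ are distinct, so $S_k=\{c_k\}$, and no vertex of $e$ is flat.

Thus, if $e$ has a flat vertex, then $S_0\cup S_1\cup S_2$ contains at most two colours and all vertices of $e$ are flat. By connectivity, this holds for every edge of $K$. Give $v$ the colour $f(v,i)$ if it has label $i$, and $f(v,0)$ if it has no label. This is a colouring of $K$, a contradiction. ∎

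Let $\mathcal M^\flat(\mathcal A,a)$ consist of the assertions that mention $a$ and the assertions of the components that have no *lift*. To prove that it is optimal, we use a promise constraint satisfaction problem.

For finite structures $\mathbf K\to\mathbf N$, the problem $\mathrm{PCSP}(\mathbf K,\mathbf N)$ is to distinguish structures that map homomorphically to $\mathbf K$ from those that do not map to $\mathbf N$. A *polymorphism* is a homomorphism $f:\mathbf K^n\to\mathbf N$. For $\pi:[n]\to[m]$, put $f^\pi(v_1,\dots,v_m)=f(v_{\pi(1)},\dots,v_{\pi(n)})$. We use the following criterion (Brandts et al., 2021, Corollary 4.2, for chains of length one).

> Suppose that each polymorphism $f$ can be assigned a set $I(f)$ of coordinates, of size bounded by a constant, such that $\pi(I(f))\cap I(f^\pi)\ne\emptyset$ for all $f$ and $\pi$. Then $\mathrm{PCSP}(\mathbf K,\mathbf N)$ is NP-hard.

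For a component $K$, let $\mathbf K$ be the structure on its vertices with one unary relation for each label and the ternary relation "lie in a common edge". Let $\mathbf N$ have domain $\mathbb Z_3$, the unary relations $\{0\},\{1\},\{2\}$, and all triples with at most two distinct entries. The homomorphisms $\mathbf K\to\mathbf N$ are exactly the colourings of $K$.

**Proposition 4.6.** *If the connected hypergraph $K$ has a colouring but no lift, then $\mathrm{PCSP}(\mathbf K,\mathbf N)$ is NP-hard.*

*Proof.* We adapt the winding number method of Krokhin et al. (2023). Two vertices, possibly equal, are *adjacent* if they share an edge. Two tuples are adjacent if they are adjacent in every coordinate. For colours $c,c'$, let $d(c,c')\in\{-1,0,1\}$ be congruent to $c'-c$ modulo 3. The *winding* of a polymorphism $f$ along a walk is the sum of $d$ over consecutive values of $f$. On a product of edges, $f$ takes at most two values. Hence its winding along a closed walk inside such a product is zero.

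Fix a vertex $o$. Every colouring $g$ has nonzero winding along some closed walk at $o$. Otherwise we would obtain a lift by assigning to $v$ the value $g(o)$ plus the winding along any walk from $o$ to $v$. Choose one such closed walk for each colouring, and let $\mathcal W$ be the finite set of chosen walks.

Let $W=(v_0,\dots,v_m)\in\mathcal W$, let $f$ have arity $n$, and let $S\subseteq[n]$. Consider the walk that follows $W$ in the coordinates of $S$ and stays at $o$ in the others. Write $w_f(W,S)$ for the winding of $f$ along it. We claim that, for disjoint $S$ and $S'$,

$$w_f(W,S\cup S')=w_f(W,S)+w_f(W,S').\tag{2}$$

Let $p(j,k)$ be the tuple with $v_j$ on $S$, with $v_k$ on $S'$, and with $o$ elsewhere. The four corners of each unit square of this grid lie in one product of edges. So the winding along the diagonal equals the winding along the two sides from $p(0,0)$ through $p(m,0)$ to $p(m,m)$. Since $v_0=v_m=o$, this proves (2).

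Define $I(f)=\{i\mid w_f(W,\{i\})\ne0\text{ for some }W\in\mathcal W\}$. For a walk $W$ of length $m$ we have $|w_f(W,S)|\le m$ for all $S$. By (2), at most $m$ coordinates have positive winding along $W$, and at most $m$ have negative winding. Hence $|I(f)|$ is bounded by a constant.

The number $w_f(W,[n])$ is the winding of the colouring $v\mapsto f(v,\dots,v)$ along $W$. It is nonzero for some $W\in\mathcal W$, so $I(f)\neq\emptyset$ by (2). Finally, $w_{f^\pi}(W,\{j\})=w_f(W,\pi^{-1}(j))$, which gives $I(f^\pi)\subseteq\pi(I(f))$. The criterion applies. ∎

**Proposition 4.7.** *For $\mathcal T_{\mathrm{rb}}$, the map $\mathcal M^\flat$ is a polynomial-time positive extractor that differs from $\mathcal M^*$. If P ≠ NP, it is optimal among all polynomial-time positive extractors.*

*Proof.* By Proposition 4.5, $\mathcal M^\flat$ contains $\mathcal M^*$, so it is an extractor. It is positive because lifts pull back. To see that it differs from $\mathcal M^*$, take three vertices labelled $0,1,2$ and join them pairwise by two-element edges. This hypergraph has a colouring but no lift.

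*Polynomial time.* A component without labels has a constant lift. Otherwise, write $\ell(v)=3z_v+i_v$ for each vertex $v$ with label $i_v\in\{0,1,2\}$. These values extend to a lift exactly when $\ell(u)-\ell(v)\le\mathrm{dist}(u,v)$ for all labelled $u,v$. Indeed, we can then set $\ell(w)=\min_v(\ell(v)+\mathrm{dist}(v,w))$, where $v$ ranges over the labelled vertices. The conditions are the integer difference constraints

$$z_u-z_v\le\lfloor(\mathrm{dist}(u,v)-i_u+i_v)/3\rfloor,$$

which the Bellman–Ford algorithm decides.

*Optimality.* Suppose that a polynomial-time positive extractor $E$ omits some $\gamma\in\mathcal M^\flat(\mathcal A,a)$. By Propositions 3.1 and 4.5, $\gamma$ is an assertion of a component $K$ that has a colouring but no lift. We fix $\mathcal A$ and use $E$ to solve $\mathrm{PCSP}(\mathbf K,\mathbf N)$.

Let $\mathbf Y$ be an instance. We reject if some element has two labels. We may assume that $\mathbf Y$ is connected, and we may add all triples $(y,y,y)$. Fix an element $y_0$. For each vertex $v$ of $K$, extend $\mathcal A$ to an ABox $\mathcal A^v$ as follows. Add the elements of $\mathbf Y$ as new vertices with their labels, add a new edge for each triple, and identify $y_0$ with $v$. Accept exactly when some consistent $\mathcal A^v$ has $\gamma\notin E(\mathcal A^v,a)$.

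Suppose that a homomorphism $\mathbf Y\to\mathbf K$ sends $y_0$ to $v$. It induces a homomorphism $\mathcal A^v\to\mathcal A$ that is the identity on $\mathcal A$. So $\mathcal A^v$ is consistent, and positivity gives $\gamma\notin E(\mathcal A^v,a)$.

Suppose instead that $\mathbf Y$ does not map to $\mathbf N$. In every consistent $\mathcal A^v$, the component containing $K$ then has no colouring. Hence $\gamma\in\mathcal M^*(\mathcal A^v,a)\subseteq E(\mathcal A^v,a)$.

The algorithm is correct and runs in polynomial time, so P = NP by Proposition 4.6. ∎

## 5. Optimal Extraction with Equality

In this section, we show that Proposition 4.3 has no counterpart once at-most restrictions can identify individuals. The construction uses these restrictions to perform cancellation in free groups.

Let $F$ be the free group on $p,q$, and let $\Lambda=\{p,q,p^{-1},q^{-1}\}$. Take role names $p_1,q_1,p_2,q_2$. For $\lambda\in\Lambda$, write $\lambda_i$ for the corresponding role, with inverse letters read as inverse roles. Let $\Gamma$ consist of further role names $r_{\lambda\mu}$ for $\lambda,\mu\in\Lambda$, and let $\Gamma^\pm$ consist of these names and their inverses.

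A $\Gamma$-*walk* follows roles of $\Gamma^\pm$. Its *label* is the element of the free group $F(\Gamma)$ that it spells. Define a homomorphism

$$\varphi=(\varphi_1,\varphi_2):F(\Gamma)\to F\times F,\qquad\varphi(r_{\lambda\mu})=(\lambda,\mu).$$

The *features* are the concept name $\mathit{End}$ and the concepts $\exists R.\top$ for $R\in\Gamma^\pm$. Let $D_k$ be the disjunction of all conjunctions of $k$ distinct features. The TBox $\mathcal T_{\mathrm{eq}}$ has the following axioms.

- **(E1)** $r_{\lambda\mu}\sqsubseteq\lambda_1$ and $r_{\lambda\mu}\sqsubseteq\mu_2$.
- **(E2)** $\top\sqsubseteq\mathit{Mode}_0\sqcup\mathit{Mode}_1\sqcup\mathit{Mode}_2$, and $\mathit{Mode}_i\sqsubseteq\forall R.\mathit{Mode}_i$ for all $i$ and all roles $R$, including inverses.
- **(E3)** $\mathit{Mode}_0\sqsubseteq{\le}1R.\top$ for $R\in\Gamma^\pm$, and $\mathit{Mode}_i\sqsubseteq{\le}1\lambda_i.\top$ for $i=1,2$ and $\lambda\in\Lambda$.
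- **(E4)** $D_3\sqsubseteq\mathit{Bad}$, and $\exists R.\mathit{Bad}\sqsubseteq\mathit{Bad}$ for $R\in\Gamma^\pm$.
- **(E5)** $\mathit{Mode}_0\sqcap(D_2\sqcup\mathit{Bad}\sqcup\exists s.G)\sqsubseteq Q$ and $(\mathit{Mode}_1\sqcup\mathit{Mode}_2)\sqcap\mathit{End}\sqsubseteq Q$.

For $i=1,2$, mode $i$ tests for a walk to $\mathit{End}$ whose label lies in the kernel of $\varphi_i$. Mode 0 ensures that a $G$-assertion matters only if both tests concern the same label.

**Proposition 5.1.** *Every ABox is consistent with $\mathcal T_{\mathrm{eq}}$, and entailment for $\mathcal T_{\mathrm{eq}}$ is Datalog-definable.*

*Proof.* A single point that belongs to every concept name and has a loop for every role is a model of any ABox.

Obtain $\mathcal T_i$ by replacing the first axiom of (E2) with $\top\sqsubseteq\mathit{Mode}_i$. We claim that an assertion is entailed under $\mathcal T_{\mathrm{eq}}$ exactly when it is entailed under all three $\mathcal T_i$. One direction holds because models of $\mathcal T_i$ are models of $\mathcal T_{\mathrm{eq}}$.

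For the other, take a model of $\mathcal T_{\mathrm{eq}}$ and $\mathcal A$ that violates a fact about $a$. By (E2), the connected component of $a$ lies within some $\mathit{Mode}_i$. Replace all other components by the single point above. The result is a model of $\mathcal T_i$ and $\mathcal A$ that violates the same fact.

Each axiom of $\mathcal T_i$ translates into Datalog rules, some with equality in the head. Equality can be replaced by a predicate axiomatized as a congruence. Finally, the intersection of three Datalog queries is a Datalog query. ∎

In particular, module-essentiality for $\mathcal T_{\mathrm{eq}}$ is in NP, since one can guess a justification and check it. Its positive relaxation is much harder.

**Proposition 5.2.** *For the fixed TBox $\mathcal T_{\mathrm{eq}}$, potential essentiality is undecidable, even on deterministic ABoxes.*

*Proof.* Mihailova (1958) proved that $F\times F$ has a finitely generated subgroup $U$ with undecidable membership problem. Apply the injective substitution $p\mapsto p^2$, $q\mapsto q^2$ in both factors. We may then assume that the generators of $U$, and the elements to be tested, are pairs of words of even length. After padding the shorter word with copies of $pp^{-1}$, each such pair is the $\varphi$-image of a word over $\Gamma$.

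Let $u_1,\dots,u_k$ be the words for the generators, and let $V=\langle u_1,\dots,u_k\rangle\le F(\Gamma)$. For a word $w$, we have $\varphi(w)\in U$ exactly when

$$wV\cap\ker\varphi\ne\emptyset.\tag{3}$$

So (3) is undecidable.

Given $w$, form a path from $a$ to $o$ that spells $w$, and attach at $o$ a cycle spelling each $u_j$. While some individual has two $R$-neighbours for some $R\in\Gamma^\pm$, identify them. This is the folding procedure of Stallings (1983). It preserves the set of labels of walks from $a$ to $o$, which is $wV$. After folding, the reduced word of every such label is spelled by a walk from $a$ to $o$.

Add $\mathit{End}(o)$, $s(a,g)$ and $\gamma=G(g)$, where $g$ is new. The resulting ABox $\mathcal A^w$ is deterministic. We show that $\gamma\in\mathcal M^*(\mathcal A^w,a)$ if and only if (3) holds.

*Suppose that (3) holds.* Take a reduced word in $wV\cap\ker\varphi$. Let $\mathcal X$ consist of a path $x_0,\dots,x_n$ spelling this word, together with $\mathit{End}(x_n)$, $s(x_0,g')$ and $G(g')$. There is a homomorphism $\mathcal X\to\mathcal A^w$ with $x_0\mapsto a$ and $g'\mapsto g$.

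Consider a model of $\mathcal X$. If $x_0$ is in $\mathit{Mode}_0$, then it is in $Q$ by (E5). Otherwise the whole path lies in $\mathit{Mode}_i$ for some $i\in\{1,2\}$. By (E1), the path spells a word in the roles $\lambda_i$ that freely reduces to the empty word. By (E3), a step followed by its inverse returns to the same element. Hence $x_0$ and $x_n$ denote the same element, and (E5) again puts it in $Q$. So $\mathcal X\models Q(x_0)$.

Now read $\mathcal X\setminus\{G(g')\}$ as an interpretation, and add the edges required by (E1). Put every element in $\mathit{Mode}_0$ and every element except $x_0$ in $Q$. Leave $G$, $\mathit{Bad}$ and the other modes empty. Since the word is reduced, (E3) holds. No element has three features, and $x_0$ has only one. So this is a model that violates $Q(x_0)$, and we have a witness for $\gamma$.

*Conversely, let $(\mathcal X,h,x,\alpha)$ be a witness for $\gamma$.* There is a two-element model of $\mathcal A^w$ in which all individuals other than $g$ coincide and lie outside $G$. Thus $\mathcal A^w\not\models G(a)$, and Proposition 3.3 gives $\alpha=Q(x)$. Note that $\mathcal X$ uses only the names in $\Gamma\cup\{s,\mathit{End},G\}$. We establish two claims.

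*Claim 1. All $\Gamma$-walks in $\mathcal X$ from $x$ to individuals asserted to be in $\mathit{End}$ have the same label.*

Take a model $\mathcal I$ of $\mathcal X\setminus h^{-1}(\gamma)$ in which $x$ is outside $Q$. Then $x$ is in $\mathit{Mode}_0$. Otherwise, extending $G$ to the whole domain and $Q$ to everything except $x^{\mathcal I}$ would give a model of $\mathcal X$ that violates $Q(x)$.

By (E5), $x$ has at most one feature and is not in $\mathit{Bad}$. By (E4), every element reachable from $x$ by a $\Gamma$-walk has at most two features. By (E2) and (E3), each role feature of such an element accounts for exactly one incident end of a $\Gamma$-edge. The $\Gamma$-component of $x$ is therefore a finite or one-way infinite path that starts at $x$.

An element of this path that is in $\mathit{End}$ must be an endpoint, and it can be $x$ only if the path has no edges. So there is at most one such element, and all walks from $x$ to it have the same label. The claim follows because $\mathcal I$ satisfies all $\Gamma$- and $\mathit{End}$-assertions of $\mathcal X$.

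*Claim 2. For each $i\in\{1,2\}$, one of the walks in Claim 1 has its label in $\ker\varphi_i$.*

Write $u\sim v$ if some $\Gamma$-walk in $\mathcal X$ from $u$ to $v$ has its label in $\ker\varphi_i$. This is an equivalence relation. Read the quotient $\mathcal X/{\sim}$ as an interpretation, and add the edges required by (E1). Put every element in $\mathit{Mode}_i$ and in $\mathit{Bad}$, leave the other modes empty, and let $Q$ coincide with $\mathit{End}$.

Only (E3) needs checking. Two $\lambda_i$-edges that leave one class come from steps $u\to v$ and $u'\to v'$ in $\mathcal X$, where $u\sim u'$ and both steps have $\varphi_i$-value $\lambda$. The walk from $v$ through $u$ and $u'$ to $v'$ has $\varphi_i$-value $\lambda^{-1}\lambda=1$. Hence $v\sim v'$, and we have a model of $\mathcal X$. It satisfies $Q(x)$, so $x$ is equivalent to an individual asserted to be in $\mathit{End}$. This proves the claim.

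By the two claims, some walk from $x$ to an $\mathit{End}$-individual has its label in $\ker\varphi$. Its image under $h$ leads from $a$ to $o$, so this label also lies in $wV$. Hence (3) holds. ∎

**Proposition 5.3.** *For $\mathcal T_{\mathrm{eq}}$, every computable positive extractor can be strictly improved by another computable positive extractor. The same holds within the polynomial-time positive extractors and within the Datalog extractors.*

*Proof.* A computable positive extractor $E$ contains $\mathcal M^*$. By Proposition 5.2, it differs from $\mathcal M^*$ on some deterministic ABox. Apply Proposition 3.2. ∎

## 6. Related Work

ABox modules and module-essentiality come from Xu et al. (2013), as does the separation of equality-free ontologies from the general case. On $\mathcal{SHI}$, their basic selection rules are preserved by homomorphisms. Their counting of neighbours is not. Neither are optimizations that discard one justification because another is present, such as theirs and those of Wandelt and Möller (2012). Such methods lie outside our comparison and can return modules smaller than $\mathcal M^*$.

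The closest optimality results are those of Armas Romero et al. (2016). They extract ontology modules for a signature of predicates by Datalog reasoning, and they study optimality within their families of module settings. Proposition 4.3 concerns modules for individuals, and it compares against all positive extractors, whatever their form or running time.

Membership in a justification has been studied under the name *relevance* (Peñaloza and Sertkaya, 2017; Ceylan et al., 2020). Bienvenu et al. (2026) make relevance as easy as query evaluation, in combined complexity, by restricting self-joins and their analogue for DL-Lite. Our use of an extra assertion $G(g)$ as a switch resembles their reduction from evaluation to relevance. We leave the $\mathcal{SHI}$ TBox unrestricted and instead relax relevance by the least amount that positivity requires.

Known supersets of the relevant assertions or axioms include the tracked fragments of PAGOdA (Zhou et al., 2015), lean kernels (Peñaloza et al., 2017), and provenance relevance, which is tractable for $\mathcal{ELH}^r$ (Bourgaux et al., 2020). These depend on derivations, whereas $\mathcal M^*$ depends only on the entailment relation. In this respect it resembles the core provenance of Amsterdamer et al. (2012) for non-recursive database queries.

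Several of our tools come from constraint satisfaction. The type structure is from Bienvenu et al. (2014). The test ABox is similar in spirit to the one-tolerant powers of Larose et al. (2007). The colourings in Section 4.3 are no-rainbow colourings with precoloured vertices, whose existence is known to be NP-complete (Bodirsky et al., 2012). The hardness method of Proposition 4.6 is due to Krokhin et al. (2023).

Functional roles are known to make query emptiness and containment undecidable when the TBox is part of the input (Baader et al., 2016; Bienvenu et al., 2014). In Proposition 5.2, the TBox is fixed, its entailment is Datalog-definable, and names need not be unique.

## 7. Discussion and Outlook

We have shown that individual equality changes the answer to our question. Without it, the optimal positive extractor reduces to ordinary entailment, even where module-essentiality is NP-hard and entailment is easy. With it, the optimal positive extractor can be uncomputable while module-essentiality remains in NP. In the terms of Remark 3.1, a number of copies depending only on the TBox suffices for $\mathcal{SHI}$. For $\mathcal T_{\mathrm{eq}}$, no computable function of the ABox bounds that number.

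Three questions remain. First, our undecidability proof uses a disjunction, and we do not know whether $\mathcal M^*$ is computable for every Horn-$\mathcal{SHIQ}$ TBox. Second, Propositions 4.4 and 4.7 call for a classification of the $\mathcal{SHI}$ TBoxes that have an optimal polynomial-time positive extractor. Third, the type structure can be exponential in the TBox, and we have not evaluated Figure 1 experimentally. A practical version would need to build only the relevant parts of the test ABoxes.
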